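# Fast Rates for ERM Force a Bernstein Condition in Identifiable Low-Entropy Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bernstein condition is the standard sufficient condition for fast rates of empirical risk minimization (ERM). We prove a converse that holds one distribution at a time. The setting is a fixed class with bounded excess losses, uniform entropy $O(\delta^{-p})$ for some $p<2$, and a unique, well-separated risk minimizer. We bound a tail average of the expected excess risk above and below by offset Gaussian complexities, up to the usual fast-rate term. For VC-type classes it follows that the rate $n^{-\alpha}$, with $1/2<\alpha<1$, forces the Bernstein condition with exponent $2-1/\alpha$. At $\alpha=1$ the same holds up to a logarithm, which can be removed for well-specified linear least absolute deviation (LAD) regression but not in general.

## 1. Introduction

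Consider independent observations $Z_i=(X_i,Y_i)$ with common law $\mu$, a class $\mathcal F$ of predictors and a loss $\ell$. Write $R$ and $R_n$ for the population and empirical risks, and let $f^*$ and $\hat f_n$ minimize them over $\mathcal F$. The excess loss, the excess risk and the learning curve of ERM are

$$g_f(x,y):=\ell(y,f(x))-\ell(y,f^*(x)),\qquad \mathcal E(f):=\mathbb E g_f,\qquad e_n:=\mathbb E\,\mathcal E(\hat f_n).$$

For classes of moderate size, uniform convergence gives $e_n=O(n^{-1/2})$. Faster rates are usually derived from the *Bernstein condition* with exponent $\beta$,

$$\mathbb E g_f^2\le B\,\mathcal E(f)^\beta\qquad\text{for all }f\in\mathcal F. \tag{1}$$

For VC-type classes, (1) yields the rate $n^{-1/(2-\beta)}$ up to a logarithm (Tsybakov, 2004; Bartlett et al., 2005; Koltchinskii, 2006; Massart & Nédélec, 2006).

Can ERM be fast without (1)? Building on the offset Rademacher complexity of Liang et al. (2015), Duan et al. (2023) state that identifiability and a Lipschitz loss are enough. Their proofs of Theorems 3.3 and 4.2, however, bound an expectation at the data-dependent $\hat f_n$ by a supremum of expectations at fixed $f$. This step is invalid, and their LAD bound fails for the sample median (Remark 3.3). A counterexample leaves the underlying question open: at which distributions is ERM fast?

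The converses known to us do not answer this. Minimax lower bounds concern families of distributions. Mendelson (2008) and Lecué & Mendelson (2010) show that ERM is slow at perturbations, depending on $n$, of a problem with several minimizers. Mehta & Williamson (2014) suggest that stochastic mixability might characterize fast rates, and obtain a converse in a neighborhood of the problem. For bounded losses, stochastic mixability corresponds to (1) with $\beta=1$ (van Erven et al., 2015).

At a fixed distribution there is a real obstacle. A function violating (1) often beats $f^*$ on the sample, but it may in turn be beaten by functions of much smaller risk. Indeed, ERM can do much better than localized upper bounds predict (Bartlett & Mendelson, 2006; Bartlett et al., 2010). We overcome this by treating all sample sizes together: overfitting that is harmless at size $n$ must appear as excess risk at larger sizes.

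Our contributions, for bounded excess losses and entropy exponent $p<2$, are as follows.

(i) We bound a tail average of $(e_n)$ on both sides by offset complexities, up to the fast rate $r_n$ of the class. The lower bound uses identifiability. The upper bound does not, and it shows that $\sum_n e_n/\sqrt n<\infty$ at every distribution.

(ii) In identifiable models, a rate $n^{-\alpha}$ with $\alpha>1/2$ and $r_n=O(n^{-\alpha})$ implies (1) with $\beta=2-1/\alpha$. Such a rate holds if and only if the local Rademacher average certifies it.

(iii) For identifiable, well-specified linear LAD regression, $e_n=O(1/n)$ is equivalent to (1) with $\beta=1$. We construct a VC-type class for which this endpoint equivalence fails.

(iv) In identifiable models, a power law of exponent $\alpha>1/2$ for the test error, slower than $r_n$, is equivalent to one for the training error. Their constants have ratio $2\alpha-1$.

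### 1.1. Outlines

Section 2 contains the general results. Sections 3 and 4 apply them to parametric and to nonparametric models, and Section 5 concludes. Proofs are in Appendices A to C.

### 1.2. Notations

We write $N(\delta,\mathcal L,L^2(Q))$ for covering numbers, $\|f\|$ for the $L^2$ norm under the law of $X$, and $a_+:=\max\{a,0\}$. The $\tau_i$ are independent Rademacher signs. The letter $C$ denotes a constant that depends at most on the exponent $p$ below and may change between occurrences. Function classes are assumed pointwise measurable.

## 2. Main Results

### 2.1. Offset complexity and the learning curve

**Assumption 2.1** (Entropy). The functions in $\mathcal L:=\{g_f:f\in\mathcal F\}$ are bounded by $1$ in absolute value, and
$$\sup_Q\log N(\delta,\mathcal L,L^2(Q))\le H(\delta)\qquad(\delta>0),$$
where $Q$ ranges over probability measures. Here $H\ge1$ is nonincreasing and $\delta^pH(\delta)$ is nondecreasing for some $p\in(0,2)$.

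Let $\delta_n$ solve $n\delta^2=H(\delta)$, and put $r_n:=\delta_n^2$. This is the classical rate under (1) with $\beta=1$. We call the class *VC-type with dimension $v\ge1$* if one can take $H(\delta)=v\log(e/\min\{\delta,1\})$. In that case $p=1$ is admissible and $r_n\le v\log(en)/n$.

In this section $\hat f_n$ may be any measurable estimator in $\mathcal F$ with $R_n(\hat f_n)\le\inf_{\mathcal F}R_n+r_n$.

**Assumption 2.2** (Identifiability). $\sup\{\mathbb Eg_f^2:\mathcal E(f)\le\varepsilon\}\to0$ as $\varepsilon\to0$.

No speed of convergence is required. Since $\mathcal L$ is totally bounded, the assumption says exactly that $0$ is the only mean-zero element of its closure in $L^2(\mu)$.

Let $(G_f)$ be the centered Gaussian process with covariance $\operatorname{Cov}(g_f,g_{f'})$. Its *offset complexity* is
$$\mathcal G_n^{\rm off}(\omega):=\mathbb E\sup_{f\in\mathcal F}\Big\{\frac{G_f}{\sqrt n}-\omega\,\mathcal E(f)\Big\}.$$
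The offset is the excess risk itself, so the definition presupposes no curvature. We compare this quantity with the tail average
$$\bar e_n:=\frac1{\sqrt n}\sum_{m\ge n}\frac{e_m}{\sqrt m}.$$

**Theorem 2.3** (Two-sided bound). *Under Assumption 2.1, for every $n\ge1$,*
$$\max\{e_n,\bar e_n\}\le18\,\mathcal G_n^{\rm off}(1/4)+Cr_n .$$
*If Assumption 2.2 also holds, then*
$$\bar e_n\ge\tfrac1{18}\,\mathcal G_n^{\rm off}(4)-Cr_n .$$

**Corollary 2.4.** *Under Assumption 2.1 alone, $\sum_{n\ge1}e_n/\sqrt n\le C\sqrt{H(1)}$.*

The classical bound $e_n\le C\sqrt{H(1)/n}$ would give a divergent series. For binary VC classes, the corollary also goes beyond the $o(n^{-1/2})$ universal rates of Hanneke & Xu (2025) and Hanneke & Moran (2026). For example, no distribution can keep ERM above $1/(\sqrt n\log n)$ for all large $n$.

*Remark 2.5.* The averaging cannot be dropped from the lower bound. Suppose $\mathcal F=\{f^*,f\}$, with $\mathcal E(f)=n^{-2}$ and $\operatorname{Var}g_f=1/4$. Then $e_n\le n^{-2}$, whereas $\mathcal G_n^{\rm off}(4)$ has order $n^{-1/2}$.

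In the Gaussian analogue of the problem, Theorem 2.3 reduces to an integral identity. It is of the same kind as the decompositions of Gaussian width in Pathak & Zhivotovskiy (2026) and Zadik (2026). To transfer it to samples we compare empirical and Gaussian suprema up to a factor $1\pm\eta$ (Lemma A.1). A comparison up to a fixed constant would not survive the summation over sample sizes.

### 2.2. Necessity of the Bernstein condition

**Theorem 2.6** (Necessity). *Under Assumptions 2.1 and 2.2, for all $f\in\mathcal F$ and $n\ge1$,*
$$\mathbb Eg_f^2\le Cn\big(\mathcal E(f)+\bar e_n+r_n\big)^2. \tag{2}$$
*In particular, the following hold.*

*(a) If $\alpha\in(1/2,1]$ and $\max\{e_n,r_n\}\le An^{-\alpha}$ for all $n$, then*
$$\mathbb Eg_f^2\le\frac{CA^{1/\alpha}}{(2\alpha-1)^2}\,\mathcal E(f)^{2-1/\alpha}.$$

*(b) If $A\ge1$ and $e_n\le Ar_n$ for all $n$, then, whenever $\mathcal E(f)>0$,*
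$$\mathbb Eg_f^2\le CA\,H\big(\sqrt{\mathcal E(f)/A}\big)\,\mathcal E(f).$$
*For a VC-type class, the right side is at most $CAv\,\mathcal E(f)\log(eA/\mathcal E(f))$.*

The next result shows that localization loses nothing in the rate.

**Theorem 2.7** (Characterization of fast rates). *Suppose Assumptions 2.1 and 2.2 hold, $\alpha>1/2$ and $r_n=O(n^{-\alpha})$. The following are equivalent.*

*(i) $e_n=O(n^{-\alpha})$.*

*(ii) $\mathcal G_n^{\rm off}(1)=O(n^{-\alpha})$.*

*(iii) $\mathbb E\sup\{\frac1n\sum_{i=1}^n\tau_ig_f(Z_i):\mathcal E(f)\le n^{-\alpha}\}=O(n^{-\alpha})$.*

Let $\alpha^*$ be the supremum of the $\alpha\le1$ for which $e_n=O(n^{-\alpha})$. Let $\beta^*$ be the supremum of the $\beta\in[0,1]$ for which (1) holds with some $B$.

**Corollary 2.8.** *Under Assumptions 2.1 and 2.2, $\alpha^*>1/2$ if and only if $\beta^*>0$. If the class is VC-type, then*
$$\alpha^*=\frac1{2-\beta^*}.$$

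At the endpoint, the logarithm in Theorem 2.6(b) cannot be replaced by a constant, even if the rate itself has no logarithm.

**Proposition 2.9.** *There is a VC-type problem with absolute loss that satisfies Assumption 2.2 and violates (1) with $\beta=1$, although $e_n=O(1/n)$ for every estimator that minimizes $R_n$ to within $1/n$.*

*Remark 2.10.* Identifiability is needed for necessity. A class made of two risk minimizers with different losses has $e_n=0$ and violates (1) for every $\beta>0$.

### 2.3. Training error and test error

Let $\hat e_n:=\mathbb E[R_n(f^*)-\inf_{\mathcal F}R_n]$. This is the amount by which the expected training error falls below the best risk.

**Theorem 2.11.** *Suppose Assumptions 2.1 and 2.2 hold, $\alpha>1/2$, $r_n=o(n^{-\alpha})$ and $0\le A<\infty$. Then*
$$n^\alpha e_n\to A\qquad\text{if and only if}\qquad n^\alpha\hat e_n\to\frac A{2\alpha-1}.$$

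The slope heuristics in model selection rest on the approximation $\hat e_n\approx e_n$ (Birgé & Massart, 2007; Arlot, 2019). Theorem 2.11 gives the correct ratio for fixed irregular models. At $\alpha=2/3$ the ratio is $3$, in agreement with Groeneboom's identity for Brownian motion with parabolic drift (see Janson, 2013).

## 3. Applications in Parametric Models

In this section $\hat f_n$ is an exact empirical minimizer.

### 3.1. Linear regression model

*Example 3.1* (LAD regression). Let $\varphi(X)\in\mathbb R^d$ satisfy $\|\varphi(X)\|_2\le1$, and let $\Theta$ be a closed subset of the Euclidean ball of radius $1/2$ about the origin. Take $\mathcal F=\{\varphi^T\theta:\theta\in\Theta\}$ and $\ell(y,a)=|y-a|$. Suppose that $f^*\in\mathcal F$ is a conditional median of $Y$, and that it is the only risk minimizer in $\mathcal F$ up to almost sure equality.

**Theorem 3.2.** *In Example 3.1, let $\beta\in(0,1]$. Then $e_n=O(n^{-1/(2-\beta)})$ if and only if, for some $B$,*
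$$\|f-f^*\|^2\le B\,\mathcal E(f)^\beta\qquad\text{for all }f\in\mathcal F. \tag{3}$$
*For $\beta=1$, (3) implies $e_n\le CBd/n$. Conversely, if $A\ge1$ and $e_n\le A/n$ for all $n$, then (3) holds with $\beta=1$ and $B=CAd$.*

*Remark 3.3.* For $\beta=1$, (3) is the condition that Duan et al. (2023) set out to remove. Take $\varphi\equiv1$ and $\Theta=[-1/2,1/2]$, and let $Y$ have density $|y|$ on $[-1,1]$. Then $\mathcal E(\theta)=|\theta|^3/3$, so $\beta^*=2/3$ and $\alpha^*=3/4$. This agrees with classical asymptotics (Knight, 1998) and contradicts their Corollary 3.6.

The sample median also shows that the series in Corollary 2.4 is the right one.

**Proposition 3.4.** *Let $(a_n)$ be positive and nonincreasing. There is an instance of Example 3.1 with $d=1$ and $\inf_ne_n/a_n>0$ if and only if $\sum_na_n/\sqrt n<\infty$.*

### 3.2. Classification model

**Corollary 3.5.** *Let $\ell$ be the 0–1 loss, and let $\mathcal F$ be a binary VC class containing the Bayes classifier $f^*$. Suppose that $\mathbb P(Y=1\mid X)\ne1/2$ almost surely. If $e_n=O(n^{-\alpha})$ with $1/2<\alpha<1$, then for some $B$,*
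$$\mathbb P\big(f(X)\ne f^*(X)\big)\le B\,\mathcal E(f)^{2-1/\alpha}\qquad\text{for all }f\in\mathcal F.$$

The conclusion is the margin condition of Tsybakov (2004), restricted to $\mathcal F$.

### 3.3. Sparsity models

**Corollary 3.6.** *In Example 3.1, suppose that every $\theta\in\Theta$ has at most $k$ nonzero entries, where $1\le k\le d$. Then the class is VC-type with $v=3k\log(ed/k)$. If $A\ge1$ and $e_n\le Ar_n$ for all $n$, then, whenever $\mathcal E(f)>0$,*
$$\|f-f^*\|^2\le CAv\,\mathcal E(f)\log\frac{eA}{\mathcal E(f)} .$$

## 4. Applications in Nonparametric and Deep Models

Here the predictors take values in $[-1/2,1/2]$, and $\ell(y,\cdot)$ is $1$-Lipschitz. After rescaling, this covers the quantile, Huber, Cauchy, logistic and hinge losses. We assume that $f^*$ is the only risk minimizer in the $L^2$ closure of $\mathcal F$. This holds, for example, when $f^*$ is the almost surely unique Bayes predictor.

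### 4.1. Hölder classes

**Corollary 4.1.** *Let $\mathcal F$ be contained in a Hölder ball of smoothness $\varsigma>d/2$ on $[0,1]^d$, and let $1/2<\alpha\le2\varsigma/(2\varsigma+d)$. Then the three statements of Theorem 2.7 are equivalent, and each implies (1) with $\beta=2-1/\alpha$. In particular, the rate $n^{-2\varsigma/(2\varsigma+d)}$ requires (1) with $\beta=1-d/(2\varsigma)$.*

### 4.2. ReLU networks

**Corollary 4.2.** *Let $\mathcal F$ consist of clipped ReLU networks with a fixed architecture of depth $\mathcal D$ and size $\mathcal S\ge2$. Then the class is VC-type with $v=C\mathcal D\mathcal S\log\mathcal S$, and $\alpha^*=1/(2-\beta^*)$.*

## 5. Conclusion and Further Work

In identifiable models with bounded excess losses and entropy exponent below $2$, ERM improves polynomially on $n^{-1/2}$ exactly when some Bernstein condition holds. For VC-type classes the two exponents determine each other.

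These results concern ERM over a fixed class. They do not cover regularized or improper estimators, or architectures that grow with $n$. It also remains to treat unbounded excess losses, and to find the smallest factor that can replace the logarithm in Theorem 2.6(b) when $e_n=O(1/n)$.

## A. Proofs in Section 2

Define
$$S_n(f):=\sum_{i=1}^n\big(\mathcal E(f)-g_f(Z_i)\big),\qquad V_n(u):=\mathbb E\sup_f\{S_n(f)-u\mathcal E(f)\},$$
$$\Phi(s):=\mathbb E\sup_f\{G_f-s\mathcal E(f)\},\qquad \phi(\varepsilon):=\mathbb E\sup_{\mathcal E(f)\le\varepsilon}G_f .$$
Thus $\mathcal G_n^{\rm off}(\omega)=\Phi(\omega\sqrt n)/\sqrt n$. All these suprema are nonnegative, because $f^*$ contributes $0$. The function $\Phi$ is convex and nonincreasing.

The two monotonicity properties of $H$ give
$$\int_0^{2\delta}\sqrt{H(t)}\,dt\le C\delta\sqrt{H(\delta)},\qquad \frac1m\le r_m\le\Big(\frac nm\Big)^{2/(2+p)}r_n\quad(m\ge n). \tag{A.1}$$

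Since $S_n(f)-n\mathcal E(f)=n(R_n(f^*)-R_n(f))$, the estimator $\hat f_n$ attains the supremum in $V_n(n)$ to within $nr_n$. Evaluating the supremum in $V_n(u)$ at $\hat f_n$ therefore gives
$$V_n(u)\ge V_n(n)+(n-u)e_n-nr_n\qquad(u\ge0). \tag{A.2}$$

### A.1. A multiplicative Gaussian comparison

We use Lindeberg's replacement method with a smoothed maximum, following Chatterjee (2005); see also Chernozhukov et al. (2014). Instead of summing third-order errors, we rescale the Gaussian slightly so that each replacement has a definite sign.

**Lemma A.1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. centered vectors in $[-2,2]^N$, and let $\gamma$ be a centered Gaussian vector with the same covariance. For $w\in\mathbb R^N$ put $M(\kappa):=\mathbb E\max_j(w_j+\kappa\sqrt n\,\gamma_j)$. Then, for $0<\eta\le1/4$,*
$$M(1-\eta)-\frac{C\log N}\eta\le\mathbb E\max_j\Big(w_j+\sum_{i=1}^n\xi_{ij}\Big)\le M(1+\eta)+\frac{C\log N}\eta .$$

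*Proof.* For $b\in(0,1]$ let $F(z):=b^{-1}\log\sum_je^{bz_j}$, so that
$$0\le F(z)-\max_jz_j\le b^{-1}\log N .$$
Fix $z$, and let $\pi:=\nabla F(z)$, a probability vector. For $x\in\mathbb R^N$ put $\bar x:=\sum_j\pi_jx_j$ and $y_j:=b(x_j-\bar x)$. Then
$$F(z+x)=F(z)+\bar x+b^{-1}\log(1+\Lambda),\qquad\Lambda:=\sum_j\pi_j(e^{y_j}-1-y_j)\ge0 .$$
We use $\Lambda-\Lambda^2/2\le\log(1+\Lambda)\le\Lambda$. Write $\xi=\xi_1$, and set
$$\sigma_j^2:=\mathbb E(\xi_j-\bar\xi)^2\le16,\qquad q:=\frac{b^2}2\sum_j\pi_j\sigma_j^2,$$
where $\xi_j$ now denotes a coordinate. All $O(\cdot)$ constants in this proof are absolute.

If $x=\xi$, then $|y_j|\le4b$, so $e^{y_j}-1-y_j=\frac12y_j^2(1+O(b))$. Hence $\mathbb E\Lambda=q(1+O(b))$ and $\Lambda=O(b^2)$. It follows that
$$\mathbb EF(z+\xi)=F(z)+b^{-1}q\,(1+O(b)).$$

If $x=\kappa\gamma$ with $0<\kappa\le2$, then $y_j$ is centered normal with standard deviation $s_j=b\kappa\sigma_j\le8b$. Hence
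$$\mathbb E\Lambda=\sum_j\pi_j(e^{s_j^2/2}-1)=\kappa^2q\,(1+O(b^2)).$$
By Jensen's inequality,
$$\mathbb E\Lambda^2\le\sum_j\pi_j\mathbb E\big[y_j^4e^{2|y_j|}\big]\le C\sum_j\pi_js_j^4\le Cb^2\kappa^2q .$$
It follows that
$$\mathbb EF(z+\kappa\gamma)=F(z)+b^{-1}\kappa^2q\,(1+O(b)).$$

Take $b=c\eta$ with a small absolute constant $c$. Then, for every $z$,
$$\mathbb EF(z+(1-\eta)\gamma)\le\mathbb EF(z+\xi)\le\mathbb EF(z+(1+\eta)\gamma).$$
Replace the $\xi_i$ one at a time by independent scaled copies of $\gamma$, conditioning each time on the other summands. Finally replace $F$ by the maximum. ∎

**Lemma A.2.** *Suppose Assumption 2.1 holds. Let $\mathcal F'\subseteq\mathcal F$ be nonempty, $u\ge0$ and $0<\eta\le1/4$. Put $U(\kappa):=\mathbb E\sup_{\mathcal F'}\{\kappa\sqrt nG_f-u\mathcal E(f)\}$. Then*
$$U(1-\eta)-\frac{Cnr_n}\eta\le\mathbb E\sup_{\mathcal F'}\{S_n(f)-u\mathcal E(f)\}\le U(1+\eta)+\frac{Cnr_n}\eta .$$
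*The same holds with $\sum_i\tau_i(\mathcal E(f)-g_f(Z_i))$ in place of $S_n(f)$.*

*Proof.* Partition $\mathcal F'$ into $N$ cells whose excess losses have $L^2(\mu)$ diameter at most $2\delta_n$, with $\log N\le H(\delta_n)=nr_n$. Choose $f_j$ in the $j$th cell, and let $w_j$ be the supremum of $-u\mathcal E$ over that cell. For any process $T$,
$$\Big|\sup_{\mathcal F'}\{T(f)-u\mathcal E(f)\}-\max_j\{T(f_j)+w_j\}\Big|\le\operatorname{osc}(T),$$
where
$$\operatorname{osc}(T):=\sup\{|T(f)-T(f')|:\|g_f-g_{f'}\|_{L^2(\mu)}\le2\delta_n\}.$$
By Lemma A.1, it suffices to bound the expected oscillations by $Cnr_n$.

For $\sqrt nG$, this follows from Dudley's inequality and (A.1).

For $S_n$, it is trivial if $\delta_n\ge1/2$. Otherwise we use Theorem 2.1 of van der Vaart & Wellner (2011). It states that a class $\mathcal H$ bounded by $1$, with $L^2(\mu)$ norms below $\delta<1$, satisfies
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i(h(Z_i)-\mathbb Eh)\Big|\le C\Big(\sqrt nJ+\frac{J^2}{\delta^2}\Big),$$
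where $J:=\sup_Q\int_0^\delta\sqrt{1+\log N(t,\mathcal H,L^2(Q))}\,dt$. Apply it with $\delta=2\delta_n$ to the functions $(g_f-g_{f'})/2$ of norm at most $\delta_n$. Their entropy is at most $2H$, so $J\le C\sqrt n\,r_n$, as required.

Multiplying centered summands by independent signs at most doubles the expected oscillation, and it leaves the covariance unchanged. This proves the last assertion. ∎

### A.2. Proofs of Theorem 2.3 and Corollary 2.4

*Proof of Theorem 2.3.* Fix $n$. Put
$$\Phi_j:=\Phi(2^j\sqrt n),\qquad I_j:=\{m:4^jn\le m<4^{j+1}n\},\qquad\eta_j:=\frac1{8(j+1)^2}.$$
Then $\sum_{j\ge0}\eta_j\le1/4$. Let $m\in I_j$. By (A.1), $\sqrt m\,r_m\le2\sqrt n\,r_n\varrho^j$, where $\varrho:=2^{1-4/(2+p)}<1$. Set $\Delta_j:=C(j+1)^2\varrho^j\sqrt n\,r_n$, so that $\sum_j\Delta_j\le C\sqrt n\,r_n$.

Apply Lemma A.2 at sample size $m$ with $\eta=\eta_j$ and $\mathcal F'=\mathcal F$. Here $U(\kappa)=\kappa\sqrt m\,\Phi(u/(\kappa\sqrt m))$, and $\Phi$ is nonincreasing. We obtain
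$$\begin{aligned}
V_m(m/2)/\sqrt m&\le(1+\eta_j)\Phi_{j-2}+\Delta_j,\\
V_m(m)/\sqrt m&\ge(1-\eta_j)\Phi_{j+2}-\Delta_j,\\
V_m(10m)/\sqrt m&\le(1+\eta_j)\Phi_{j+3}+\Delta_j .
\end{aligned}$$
Now (A.2), with $u=m/2$ and with $u=10m$, gives
$$\tfrac12\sqrt m\,e_m\le\Phi_{j-2}-\Phi_{j+2}+2\eta_j\Phi_{-2}+3\Delta_j, \tag{A.3}$$
$$9\sqrt m\,e_m\ge\Phi_{j+2}-\Phi_{j+3}-2\eta_j\Phi_2-3\Delta_j. \tag{A.4}$$

Summing (A.3) over $j\ge0$ yields
$$\sum_{j\ge0}\max_{m\in I_j}\sqrt m\,e_m\le9\,\Phi(\sqrt n/4)+C\sqrt n\,r_n .$$
Since $1\le\sum_{m\in I_j}1/m\le2$, the upper bound follows.

Under Assumption 2.2, Dudley's inequality gives $\phi(\varepsilon)\to0$ as $\varepsilon\to0$. Moreover,
$$\Phi(s)\le\phi(\varepsilon)+\mathbb E\big(\sup_fG_f-s\varepsilon\big)_+ .$$
Hence $\Phi(s)\to0$ as $s\to\infty$. Summing (A.4) therefore yields
$$9\sum_{j\ge0}\min_{m\in I_j}\sqrt m\,e_m\ge\tfrac12\Phi(4\sqrt n)-C\sqrt n\,r_n,$$
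which proves the lower bound. ∎

*Proof of Corollary 2.4.* Take $n=\lceil H(1)\rceil$, so that $r_n\le1$. The terms with $m<n$ contribute at most $2\sqrt n$. By Theorem 2.3, the others contribute at most $18\Phi(0)+C\sqrt n$. Dudley's inequality gives $\Phi(0)\le C\sqrt{H(1)}$. ∎

### A.3. Proof of Theorem 2.6

*Proof.* Let $\sigma^2:=\operatorname{Var}g_f$. Restricting the supremum to $\{f,f^*\}$ gives
$$\Phi(4\sqrt n)\ge\mathbb E\big(G_f-4\sqrt n\,\mathcal E(f)\big)_+\ge\frac\sigma{\sqrt{2\pi}}-4\sqrt n\,\mathcal E(f).$$
By Theorem 2.3, the left side is at most $\sqrt n(18\bar e_n+Cr_n)$. Since $\mathbb Eg_f^2=\sigma^2+\mathcal E(f)^2$, this proves (2).

If $\mathcal E(f)=0$, then $g_f=0$ almost surely by Assumption 2.2. So suppose $0<\mathcal E(f)\le1$.

In case (a), $A\ge r_1\ge1$ and $\bar e_n\le3An^{-\alpha}/(2\alpha-1)$. Use (2) with $n=\lceil(A/\mathcal E(f))^{1/\alpha}\rceil$.

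In case (b), (A.1) gives $\bar e_n\le CAr_n$. Put $\delta^2:=\mathcal E(f)/A$ and use (2) with $n=\lceil H(\delta)/\delta^2\rceil$, for which $r_n\le\delta^2$. ∎

### A.4. Proofs of Theorem 2.7 and Corollary 2.8

*Proof of Theorem 2.7.* By monotonicity, (ii) is equivalent to
$$\Phi(s)=O(s^{1-2\alpha})\qquad(s\to\infty). \tag{A.5}$$
Statement (i) implies $\bar e_n=O(n^{-\alpha})$. Theorem 2.3 therefore shows that (i) is also equivalent to (A.5).

Since $r_n\ge1/n$, we have $\alpha\le1$. Put $\nu:=1-1/(2\alpha)\in(0,1/2]$. Centering $g_f$ changes the average in (iii) by at most $n^{-\alpha}$. Apply Lemma A.2 with $u=0$ and $\eta=1/4$. It shows that (iii) is equivalent to $\phi(n^{-\alpha})=O(n^{1/2-\alpha})$, and hence to the existence of $K$ with
$$\phi(\varepsilon)\le K\varepsilon^\nu\qquad\text{for all }\varepsilon>0. \tag{A.6}$$
The inequality $\phi(\varepsilon)\le\Phi(s)+s\varepsilon$, with $\varepsilon=s^{-2\alpha}$, shows that (A.5) implies (A.6).

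Conversely, assume (A.6) and let $T(\varepsilon):=\sup_{\mathcal E(f)\le\varepsilon}G_f\ge0$. Each variable in this supremum has standard deviation at most $\sqrt{2\pi}\,\phi(\varepsilon)$. Gaussian concentration thus gives $\mathbb ET(\varepsilon)^4\le C\phi(\varepsilon)^4$. Take $\varepsilon=s^{-2\alpha}$, so that $s\varepsilon=\varepsilon^\nu$. Using $(T-t)_+\le T^4/t^3$,
$$\Phi(s)\le\phi(\varepsilon)+\sum_{j\ge0}\mathbb E\big(T(2^{j+1}\varepsilon)-2^js\varepsilon\big)_+\le K\varepsilon^\nu+CK^4\varepsilon^\nu\sum_{j\ge0}2^{(4\nu-3)j}.$$
This is (A.5). ∎

*Proof of Corollary 2.8.* Theorem 2.3 gives $\alpha^*\ge1/2$. If $\alpha^*>1/2$, apply Theorem 2.6(a) with $1/2<\alpha<\min\{\alpha^*,2/(2+p)\}$ to get $\beta^*>0$.

Conversely, suppose (1) holds with $\beta\in(0,1]$. Dudley's inequality gives $\phi(\varepsilon)=O(\varepsilon^{\beta(2-p)/4})$. This is (A.6) for
$$\alpha=\frac2{4-\beta(2-p)}\in\Big(\frac12,\frac2{2+p}\Big].$$
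By Theorem 2.7, $e_n=O(n^{-\alpha})$.

A VC-type class satisfies Assumption 2.1 for every $p\in(0,2)$, after enlarging $H$. Hence $\alpha^*\ge1/(2-\beta^*)$. It also has $r_n=O(n^{-\alpha})$ for every $\alpha<1$, so Theorem 2.6(a) gives $\beta^*\ge2-1/\alpha^*$. ∎

### A.5. Proof of Proposition 2.9

*Proof.* Let $X=(U,\zeta)$, where $U$ is uniform on $[0,1)$ and $\zeta$ is an independent sign. Let $Y=-1$. Fix a large $k_0$ and put $c_k:=2^{k^{3/4}-k}$, so that $3/2\le c_k/c_{k+1}\le2$ for $k\ge k_0$. The class consists of $f^*=0$ and, for $k\ge k_0$, the functions
$$f_k:=2^{-k}+\zeta\sqrt{2^{-k}\log k},\qquad f_I:=c_k-\mathbf 1\{U\in I\},$$
where $I$ ranges over the dyadic intervals of length $2^{-k}$.

All these functions are bounded by $1$, and $g_f=f$. The class has finite pseudo-dimension, so it is VC-type. Assumption 2.2 holds, because a small positive risk forces $k$ to be large. Condition (1) with $\beta=1$ fails, because $\mathbb Ef_k^2/\mathcal E(f_k)\ge\log k$.

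For large $n$, let $K$ be the least $k\ge k_0$ with $nc_k\le1$, and put $W:=K^{1/4}$. Then $nc_K>1/2$, and $\lambda:=n2^{-K}$ lies in $(2^{-W^3-1},2^{-W^3}]$. As in (A.2),
$$ne_n/2\le V_n(n/2)-V_n(n)+1 .$$
It therefore suffices to show that $V_n(n)\ge W-4$ and $V_n(n/2)\le W+O(1)$. Let $M_k$ be the largest number of sample points in a dyadic interval of length $2^{-k}$.

*Lower bound.* Put $w:=\lfloor W\rfloor-1$. The expected number of dyadic intervals of length $2^{-K}$ containing at least $w$ points is at least
$$2^{K-1}(\lambda/w)^w\ge2^{W^3-W}W^{-W}\ge W .$$
Multinomial counts are negatively associated, so Chebyshev's inequality gives $\mathbb P(M_K<w)\le1/W$. Hence $V_n(n)\ge(1-1/W)(w-1)\ge W-4$.

*Upper bound.* At level $k$, we have $S_n(f_I)-n\mathcal E(f_I)/2\le M_k-nc_k/2$. Chernoff's bound gives
$$\mathbb P(M_k\ge t)\le2^k(en2^{-k}/t)^t\qquad(t\ge n2^{-k}).$$

Let $k_1:=K-\lfloor W^2\rfloor$. For $k\ge k_1$ we have $M_k\le M_{k_1}$, and for $x\ge0$,
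$$\mathbb P(M_{k_1}\ge W+2+x)\le2^{W^4-(W^3-W^2)(W+2+x)}\le2^{-x}.$$

For $k=K-j\ge k_0$ with $j>W^2$, take $t=nc_k/2+x$. Then $en2^{-k}/t\le1/2$ because $k_0$ is large, and $t\ge(3/2)^j/4+x$. Hence $\mathbb P(M_k\ge t)\le2^{W^4-t}\le2^{-j-x}$.

Finally, let $T:=n^{-1/2}\sum_i\zeta_i$. Then
$$S_n(f_k)-n\mathcal E(f_k)/2\le|T|\sqrt{n2^{-k}\log k}-n2^{-k}/2 .$$
This is at most $T^2\log(2K)$ for $k\le2K$, and at most $|T|$ for $k>2K$. Also $\mathbb E(T^2\log(2K)-W)_+\le3\log^2(2K)/W=O(1)$.

Together these estimates give $V_n(n/2)\le W+O(1)$. ∎

### A.6. Proof of Theorem 2.11

*Proof.* Note that $\hat e_n=V_n(n)/n$. Either limit implies (A.5): the first by Theorem 2.7, and the second by Lemma A.2.

The function $\kappa\mapsto\mathbb E\sup_f\{\kappa G_f-s\mathcal E(f)\}$ is convex and nonnegative. It vanishes at $0$ and equals $2\Phi(s/2)$ at $2$. It is therefore $3\Phi(s/2)$-Lipschitz on $[0,5/4]$. In Lemma A.2, let $n\to\infty$ and then $\eta\to0$. For each fixed $c>0$ this gives
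$$V_n(cn)/\sqrt n=\Phi(c\sqrt n)+o(n^{1/2-\alpha}).$$
The second limit in the theorem is thus equivalent to
$$s^{2\alpha-1}\Phi(s)\to A/(2\alpha-1). \tag{A.7}$$
Moreover, (A.2) becomes
$$\Phi(c\sqrt n)-\Phi(\sqrt n)\ge(1-c)\sqrt n\,e_n-o(n^{1/2-\alpha}). \tag{A.8}$$

If (A.7) holds, insert it in (A.8) and let $c\to1$ from each side. This gives $n^\alpha e_n\to A$.

Conversely, suppose $n^\alpha e_n\to A$. Let $D$ be the right derivative of $-\Phi$, which is nonincreasing. Convexity gives
$$\Phi(c\sqrt n)-\Phi(\sqrt n)\le(1-c)\sqrt n\,D(c\sqrt n).$$
By (A.8), $\limsup_ss^{2\alpha}D(s)\le c^{2\alpha}A$ for $c>1$, and $\liminf_ss^{2\alpha}D(s)\ge c^{2\alpha}A$ for $c<1$. Hence $s^{2\alpha}D(s)\to A$. Since $\Phi(s)=\int_s^\infty D(t)\,dt$, (A.7) follows. ∎

## B. Proofs in Section 3

In Example 3.1, a volume bound shows that the class is VC-type with $v=2d$. Compactness of $\Theta$ gives Assumption 2.2. With conditional probability at least $1/2$, $f^*(X)$ lies between $Y$ and $f(X)$, and then $g_f=|f-f^*|$. Hence
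$$\tfrac12\|f-f^*\|^2\le\mathbb Eg_f^2\le\|f-f^*\|^2. \tag{B.1}$$

### B.1. Proof of Theorem 3.2

*Proof.* Put
$$\Xi:=\sup\Big\{\frac1n\sum_i\tau_i\varphi(X_i)^Tt:\ t\in\mathbb R^d,\ \|\varphi^Tt\|\le1\Big\}.$$
Then $\mathbb E\Xi^2\le d/n$. We use the contraction inequality in the form of Meir & Zhang (2003): for $1$-Lipschitz maps $\psi_i$ and any deterministic offset $w$,
$$\mathbb E\sup_t\Big\{\sum_i\tau_i\psi_i(t_i)+w(t)\Big\}\le\mathbb E\sup_t\Big\{\sum_i\tau_it_i+w(t)\Big\}.$$

*Sufficiency.* Suppose (3) holds. For an exact minimizer, $ne_n/2\le V_n(n/2)$. Symmetrization, contraction and Jensen's inequality give
$$\frac{e_n}2\le\mathbb E\sup_{\rho\ge0}\Big\{2\Xi\rho-\frac12\Big(\frac{\rho^2}B\Big)^{1/\beta}\Big\}\le C\,\mathbb E(B\Xi^2)^{1/(2-\beta)}\le C\Big(\frac{Bd}n\Big)^{1/(2-\beta)} .$$

*Necessity for $\beta<1$.* This follows from Theorem 2.6(a) and (B.1).

*Necessity for $\beta=1$.* Suppose $e_n\le A/n$. The case $\beta=1/2$ gives a constant $K$ with
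$$\|f-f^*\|^2\le K\,\mathcal E(f)^{1/2}\qquad\text{for all }f\in\mathcal F. \tag{B.2}$$
Let $C_0$ be a large absolute constant. Suppose some $f$ has
$$\rho:=\|f-f^*\|>0,\qquad\varepsilon:=\mathcal E(f),\qquad b:=\rho^2/\varepsilon\ge C_0Ad .$$
We construct a function with an even larger ratio.

By (B.1), $\sigma^2:=\operatorname{Var}g_f\ge\rho^2/2-\varepsilon^2\ge\rho^2/4$. Take $n:=\lfloor\sigma^2/(4\varepsilon^2)\rfloor$. Then
$$n\ge\frac b{32\varepsilon},\qquad n\sigma^2\ge\frac{b^2}{128},\qquad n\varepsilon\le\frac{\sqrt n\,\sigma}2 .$$
Put $t:=\rho/(200\sqrt d)$ and consider three events.

1. $S_n(f)\ge\sqrt n\,\sigma$. By the Berry–Esseen theorem, this has probability at least $0.15$ when $C_0$ is large.
2. $\mathcal E(\hat f_n)\le20A/n$. By Markov's inequality, this has probability at least $0.95$.
3. $\sup_{\|f'-f^*\|\le t}S_n(f')<\sqrt n\,\rho/4$. The supremum is nonnegative, and symmetrization and contraction bound its mean by $2t\sqrt{nd}$. So this has probability at least $0.96$.

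The three events occur together with positive probability. On their intersection,
$$S_n(\hat f_n)\ge S_n(f)-n\varepsilon\ge\sqrt n\,\rho/4,$$
and so $\|\hat f_n-f^*\|>t$. Thus $\mathcal F$ contains a function whose distance, excess risk and ratio satisfy
$$\rho'\ge\frac\rho{200\sqrt d},\qquad\varepsilon'\le\frac{640A}b\,\varepsilon,\qquad b'\ge\frac{b^2}{640\cdot200^2Ad}\ge2b .$$

Iterating, we obtain functions with $\rho_k\ge\rho\,(200\sqrt d)^{-k}$ and $\varepsilon_k\le2^{-k(k-1)/2}$. This contradicts (B.2). Hence (3) holds with $B=C_0Ad$. ∎

### B.2. Proof of Proposition 3.4

*Proof.* Necessity is Corollary 2.4.

Suppose the series converges. By Cauchy condensation, we can choose $c>0$ so that the lengths $l_k:=c\,2^ka_{4^{k-1}}$, $k\ge1$, sum to $1/2$. Put $y_k:=\sum_{j>k}l_j$. Take $\varphi\equiv1$ and $\Theta=[-1/2,1/2]$. Let $Y$ be symmetric on $\Theta$, with distribution function equal to $1/2+2^{-k}/16$ on $[y_k,y_{k-1})$. Its only median is $0$, and $\mathcal E(\theta)\ge2^{-k}l_k/8$ for $\theta\ge y_{k-1}$.

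Let $4^{k-1}\le n<4^k$. A strict majority of $n$ fair coins shows heads with probability at least $1/4$. By Pinsker's inequality, a strict majority of the sample is therefore at least $y_{k-1}$ with probability at least $1/8$. On this event every sample median is at least $y_{k-1}$. Hence $e_n\ge2^{-k}l_k/64\ge ca_n/64$. ∎

### B.3. Proofs of Corollaries 3.5 and 3.6

*Proof.* A binary VC class is VC-type (van der Vaart & Wellner, 1996, Theorem 2.6.4). We have $\mathbb Eg_f^2=\mathbb P(f\ne f^*)$. For every $t>0$,
$$\mathbb P(f\ne f^*)\le\mathbb P\big(|2\,\mathbb P(Y=1\mid X)-1|\le t\big)+\mathcal E(f)/t .$$
This gives Assumption 2.2, and Theorem 2.6(a) proves Corollary 3.5.

In the sparse model, a union over supports bounds the entropy by $k\log(ed/k)+k\log(3/\delta)$ for $\delta\le1$. Theorem 2.6(b) and (B.1) prove Corollary 3.6. ∎

## C. Proofs in Section 4

*Proof of Corollaries 4.1 and 4.2.* Since the loss is $1$-Lipschitz, $|g_f|\le1$, and the uniform entropy of $\mathcal L$ is at most that of $\mathcal F$.

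For a Hölder ball, we may take $H(\delta)=K\max\{1,\delta^{-d/\varsigma}\}$ for some constant $K$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). Then $p=d/\varsigma<2$ and $r_n=O(n^{-2\varsigma/(2\varsigma+d)})$.

The networks have pseudo-dimension $O(\mathcal D\mathcal S\log\mathcal S)$ (Bartlett et al., 2019), and clipping does not increase it. They are therefore VC-type with a dimension of the same order (van der Vaart & Wellner, 1996, Theorem 2.6.7).

In both cases the $L^2$ closure of $\mathcal F$ is compact, and the excess risk is continuous on it. Uniqueness of the minimizer thus gives Assumption 2.2. Corollary 4.1 now follows from Theorems 2.6(a) and 2.7, and Corollary 4.2 follows from Corollary 2.8. ∎
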